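\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lm}{\widehat\lambda_{\mathrm{mom}}}
\newcommand{\lf}{\widehat\lambda_{\mathrm{fil}}}

\title{Estimating the Noise Level from Ordered Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Isotonic empirical Bayes shrinkage needs the noise variance, which is usually taken from replicates or from coordinates known to be null. We ask whether the ordering of the signal is enough to determine it. For $p$ normal means with decreasing magnitudes and largest signal-to-noise ratio $\rho$, consistent estimation is possible if and only if $\rho=o(p^2\log p)$. For $1\le\rho\le p^2/\log^{20}p$, the minimax relative error is, up to constants,
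\[
p^{-1/4}+(\rho/p^2)^{2/3}(\log p)^{-5/3}.
\]
The second term is also the exact rate for the error variance in ordinary isotonic regression with a large range. Finally, with no knowledge of the noise level and no bound on the signal, isotonic shrinkage comes within $O(\sqrt p)$ noise variances of the coordinatewise linear oracle, and no estimator improves this order.
\end{abstract}

\noindent Keywords: empirical Bayes, isotonic regression, minimax rate, variance estimation.

\section{Introduction}

A shrinkage rule compares the size of an observation with the size of the noise. Consider the Gaussian sequence model
\begin{equation}\label{eq:model}
Y_i=\theta_i+\sqrt\lambda\,\xi_i,\qquad \xi_i\stackrel{\mathrm{i.i.d.}}{\sim}N(0,1),\qquad i=1,\dots,p.
\end{equation}
There is one observation for each mean, so the noise variance $\lambda$ cannot be recovered unless the means are restricted. This is the extreme form of the problem of Neyman and Scott \cite{NS}.

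Datta, Polson and Sokolov \cite{DPS}, building on Deaton \cite{Deaton}, study empirical Bayes shrinkage with ordered prior variances. They bound its risk over the class
\[
\Theta_\downarrow(s,R)=\{\theta\in\mathbb R^p:\ R\ge\theta_1^2\ge\dots\ge\theta_p^2,\quad \theta_i=0\text{ for }i>s\}.
\]
When $\lambda$ (their $\sigma^2/n$) is unknown, they take $s$ to be known and at most a fixed fraction of $p$, and they average the last $p-s$ squared observations. The ordering plays no part in that step. We ask whether the ordering can replace the null coordinates: \textit{how well do ordered magnitudes alone determine the noise level?}

The answer has three parts.
\begin{enumerate}
\item We find the minimax rate for $\lambda$ over $\Theta_\downarrow(s,R)$, including the power of the logarithm, and we give a necessary and sufficient condition for consistency (Theorems~\ref{thm:rate} and~\ref{thm:cons}).
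\item We find the corresponding rate in ordinary isotonic regression (Theorem~\ref{thm:iso}). If the average step is $g$ noise standard deviations, the rate is $g^{4/3}/\log^{5/3}p$ over a wide range of $g$.
\item We show that the minimax regret against the linear oracle, over all ordered signals and all noise levels, has order $\lambda\sqrt p$ (Theorem~\ref{thm:regret}).
\end{enumerate}
Most of the work concerns the term $g^{4/3}/\log^{5/3}p$. Its lower bound imitates white noise by a compound Poisson superposition of sawtooth vectors. Its upper bound weights squared differences by an entire function of the local drops of the signal at many scales.

Section~\ref{sec:back} gives the background. Section~\ref{sec:var} treats the noise variance, Section~\ref{sec:shrink} treats shrinkage, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Noise Variance under Restrictions on the Means}\label{sec:back}

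\subsection{Ordered variances and ordered magnitudes}

Under the prior $\theta_i\sim N(0,\tau_i^2)$ with $\tau_1^2\ge\dots\ge\tau_p^2$, the marginal law of $Y_i$ is $N(0,\tau_i^2+\lambda)$. Moving a constant from $\lambda$ to every $\tau_i^2$ preserves both this law and the ordering. The marginal likelihood therefore does not identify $\lambda$.

An ordering of the $\theta_i^2$ themselves says more, because it forces most neighbours to have nearly equal magnitudes. If $X$ and $X'$ are the squares of two observations whose means have equal magnitudes, then
\begin{equation}\label{eq:quad}
\lambda^2-\lambda\,\E(X+X')+\tfrac14\E(X-X')^2=0,
\end{equation}
and $\lambda$ is the smaller root. The roots merge when the means vanish. This is the familiar singularity of a two-component normal mixture with unknown variance, where the rate is $p^{-1/4}$; see Wu and Yang \cite{WY}.

\subsection{Example: bounded, sparse and smooth means}

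For bounded but unordered means, Kotekal \cite{Kotekal} showed that the minimax error is $\log\log p/\log p$. Comminges et al.\ \cite{CCNT} treat sparse means. For smooth means, difference estimators \cite{Rice} are rate optimal under equispaced designs \cite{WBCL}, and random designs are studied in \cite{SGWH,AL,DMRW}.

Lower bounds in this literature commonly match moments, and Aronow and Lopatto \cite{AL} do so by polynomial interpolation. We use the same principle. We also use unbiased estimation of a smooth surrogate, as in \cite{LNS,CL}. Independent coordinatewise perturbations, which suffice for bounded means, do not give the rate here: to preserve the ordering they must be smaller than the steps of the signal.

\subsection{Example: monotone means}

Meyer and Woodroofe \cite{MW} estimate the variance from the residuals of an isotonic fit. If the signal falls by $gp\sqrt\lambda$ in total, their bound on the degrees of freedom gives a relative error of order $p^{-1/2}+g^{2/3}$. The first-difference estimator has relative bias at most $g^2$ when all steps are equal, but of order $pg^2$ when there is a single jump.

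The closest model to ours is that of Shrotriya and Neykov \cite{SN}. They recover a monotone signal from sign-corrupted observations, assuming a known positive lower bound on the signal, and they estimate the noise level by moment matching along the way. Their minimax results concern the signal.

\section{Risk Bounds for the Noise Variance}\label{sec:var}

Throughout, $c$ and $C$ are positive universal constants, and $p$ exceeds a universal constant. Where a parameter $\epsilon$ appears, this threshold may depend on $\epsilon$.

\begin{definition}[Minimax relative error]
For $1\le s\le p$ and $\rho\ge1$, let
\[
\mathcal E(p,s,\rho)=\inf_{\widehat\lambda}\ \sup_{\lambda>0}\ \sup_{\theta\in\Theta_\downarrow(s,\rho\lambda)}\big\{\E(\widehat\lambda/\lambda-1)^2\big\}^{1/2},
\qquad g=\frac{\sqrt\rho}{p}.
\]
\end{definition}

\begin{theorem}[Minimax rate over ordered magnitudes]\label{thm:rate}
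For $1\le s\le p$ and $1\le\rho\le p^2/\log^{20}p$,
\[
\mathcal E(p,s,\rho)\ \asymp\ \min\Big\{\frac1{\sqrt{p-s+1}},\ \ p^{-1/4}+\frac{g^{4/3}}{\log^{5/3}p}\Big\},
\]
with universal constants. The second entry of the minimum is attained by an estimator that uses neither $s$ nor $\rho$.
\end{theorem}

When $\rho\le p^{13/8}\log^{5/2}p$, the ordering is therefore worth about $\sqrt p$ coordinates known to be null.

\begin{theorem}[Exact characterization of consistency]\label{thm:cons}
Along any sequences $s=s_p$ and $\rho=\rho_p\ge1$,
\[
\mathcal E(p,s,\rho)\to0\quad\Longleftrightarrow\quad
\min\Big\{\frac1{p-s+1},\ \frac{\rho}{p^2\log p}\Big\}\to0.
\]
\end{theorem}

\begin{theorem}[Error variance in isotonic regression]\label{thm:iso}
Define $\mathcal E_{\mathrm{iso}}(p,\rho)$ in the same way for the class $\theta_1\ge\dots\ge\theta_p$, $(\theta_1-\theta_p)^2\le\rho\lambda$. For $\epsilon>0$ and $p^{5/4+\epsilon}\le\rho\le p^2/\log^{20}p$,
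\[
\mathcal E_{\mathrm{iso}}(p,\rho)\asymp g^{4/3}/\log^{5/3}p,
\]
with constants depending only on $\epsilon$. For $1\le\rho\le p^{5/4}$, we have $\mathcal E_{\mathrm{iso}}(p,\rho)=p^{-1/2+o(1)}$.
\end{theorem}

\begin{remark}[Interpretation of the exponents]
Take $\lambda=1$. Over a window of length $w$ the signal typically drops by $a=gw$. Such a drop is reliably visible when $a^2w\asymp\log p$, that is, when $a\asymp(g\log p)^{1/3}$. Pooling windows reveals about $K\asymp\log p$ moments of the drop, and polynomials of degree $K$ resolve the endpoint of $[0,a]$ at scale $h=a/K^2$. Jumps of size $h$ can occupy a fraction $g/h$ of the sites. They then add $gh\asymp g^{4/3}/\log^{5/3}p$ to the apparent variance.
\end{remark}

\paragraph{The estimators in brief.}
For small signals we solve a weighted version of \eqref{eq:quad}. Let $\ell=\lceil\sqrt p\rceil$. For $\ell\le j\le\lfloor p/3\rfloor$, put
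\[
W_j^{-1}=\frac1\ell\sum_{r=0}^{\ell-1}Y_{3(j-r)-2}^2,\qquad X_j=Y_{3j-1}^2,\qquad X_j'=Y_{3j}^2.
\]
Let $A$, $M$ and $Q$ be the averages over $j$ of $W_j$, $W_j(X_j+X_j')/2$ and $W_j(X_j-X_j')^2/4$. Define
\[
\lm=\big(M-\sqrt{(M^2-AQ)_+}\big)/A.
\]

\begin{proposition}[Moment estimator]\label{prop:mom}
If $\theta\in\Theta_\downarrow(p,\rho\lambda)$ and $\rho\le p^2$, then
\[
\E(\lm/\lambda-1)^2\le C\,(p^{-1/2}+\rho/p+\rho^2/p^2).
\]
\end{proposition}

For large signals the signs are evident, and the problem becomes isotonic regression. There we use a weighted average of squared differences, constructed in Appendix~\ref{app:upper}. The individual weights are very noisy, but their expectations suppress jumps larger than $h$.

\begin{proposition}[Filtered difference estimator]\label{prop:fil}
For every $\epsilon>0$ there are an estimator $\lf\ge0$ and a constant $C_\epsilon$ with the following property. If $\theta_1\ge\dots\ge\theta_p$ and $\theta_1-\theta_p\le gp\sqrt\lambda$ for some $g\le3/\log^{10}p$, then
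\[
\big\{\E(\lf/\lambda-1)^2\big\}^{1/2}\le C_\epsilon\big(p^{-1/2+\epsilon}+g^{4/3}/\log^{5/3}p\big).
\]
\end{proposition}

\section{Isotonic Shrinkage with Unknown Noise Variance}\label{sec:shrink}

Let $\widehat m$ be the nonincreasing least squares fit to $(Y_1^2,\dots,Y_p^2)$. At a working noise variance $t$, the isotonic empirical Bayes posterior mean is
\[
\widehat\theta_i(t)=(1-t/\widehat m_i)_+\,Y_i.
\]
This is also the monotone modulation estimator of Beran and D\"umbgen \cite{BD}. For known $\lambda$, Ma, Foster and Stine \cite{MFS} bound its Bayes regret under ordered Gaussian priors by $4\lambda\sqrt{2p}$. We obtain the same order at every fixed ordered signal with $\lambda$ unknown. The benchmark is the risk of the best coordinatewise linear rule,
\[
r(\theta,\lambda)=\sum_{i=1}^p\frac{\lambda\theta_i^2}{\lambda+\theta_i^2}.
\]

\begin{theorem}[Minimax regret]\label{thm:regret}
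There is a statistic $\widehat t$, depending only on $Y$, such that
\[
\E\|\widehat\theta(\widehat t\,)-\theta\|_2^2\le r(\theta,\lambda)+C\lambda\sqrt p
\]
for all $\lambda>0$ and all $\theta$ with $\theta_1^2\ge\dots\ge\theta_p^2$. Conversely, every estimator has risk at least $r(\theta,\lambda)+c\lambda\sqrt p$ at some $\lambda\in[1,2]$ and $\theta\in\Theta_\downarrow(p,1)$.
\end{theorem}

\begin{remark}[No bound on the signal]
The upper bound holds over a class on which, by Theorem~\ref{thm:cons}, $\lambda$ cannot be estimated consistently. This is possible because the coordinates that benefit from shrinkage are small, and small coordinates are informative about $\lambda$.
\end{remark}

\section{Discussion}\label{sec:disc}

Ordered prior variances and ordered magnitudes lead to the same shrinkage rule, but only the second determines the noise level. Two separate obstacles limit the accuracy. Small means with random signs imitate noise and cost $p^{-1/4}$. Small jumps in a steep signal imitate noise and cost $g^{4/3}/\log^{5/3}p$.

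Some cases remain open. For $p^2/\log^{20}p<\rho=o(p^2\log p)$ we prove consistency but do not determine the rate. In Theorem~\ref{thm:iso} the transition to the parametric rate is located only up to a factor $p^{o(1)}$. The regret bound is a worst-case statement and does not improve on sparse risk bounds when $s\ll\sqrt p$.

On the computational side, the rule in Theorem~\ref{thm:regret} takes linear time. The filtered estimator has large constants and serves to identify the rate. Both rely on Gaussian noise.

\appendix

\section{Lower bounds in Theorems~\ref{thm:rate}--\ref{thm:iso}}\label{app:lower}

\subsection*{Proof outline}

We pair a prior $\Pi^+$ with $\lambda=1$ and a prior $\Pi^-$ with $\lambda=1+\delta$. Both priors set $\theta_i=0$ for $i>s$ and give mass $1-o(1)$ to $\Theta_\downarrow(s,\rho)$. We always take $\delta\le c(p-s+1)^{-1/2}$, so that the two laws of the last $p-s$ observations are within total variation $1/4$. If the laws of the first $s$ observations are also within $1/4$, Le Cam's two-prior argument gives $\mathcal E\ge c\delta$.

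Three constructions allow, respectively,
\[
\delta\le cp^{-1/4},\qquad \delta\le cg^2/\log p,\qquad \delta\le cg^{4/3}/\log^{5/3}p\quad(\rho\le p^2).
\]
The first and third give the lower bound in Theorem~\ref{thm:rate}. The second gives necessity in Theorem~\ref{thm:cons}. The third uses nonnegative nonincreasing signals, so with $s=p$ it also applies to Theorem~\ref{thm:iso}. The bound $\mathcal E_{\mathrm{iso}}\ge cp^{-1/2}$ comes from $\theta=0$.

\subsection*{Random signs}

Under $\Pi^-$ let $\theta=0$. Under $\Pi^+$ let $\theta_i=\pm\sqrt\delta$ for $i\le s$, with independent fair signs. Put $u=\delta/(1+\delta)$. A Gaussian integral shows that the $\chi^2$ divergence in one coordinate satisfies
\[
1+\chi^2=(1-u^2)^{-1/2}e^{-u^2/(1-u^2)}\cosh\frac{u}{1-u^2}=1+O(u^4).
\]
The total variation is therefore at most $1/4$ when $\delta\le cp^{-1/4}$.

\subsection*{Gaussian perturbation of a line}

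Under $\Pi^-$ let $\theta_j=(s+1-j)g/2$ for $j\le s$. Under $\Pi^+$ add independent $N(0,\delta)$ variables to these coordinates. The two laws of the first $s$ observations coincide. If $\delta\le cg^2/\log p$, then with probability $1-o(1)$ all the perturbations are at most $g/4$ in absolute value, and $\theta\in\Theta_\downarrow(s,\rho)$.

\subsection*{Sawtooth priors}

\begin{lemma}[A one-sided differentiation rule]\label{lem:rule}
For $a>0$ and an integer $K\ge1$, there is a finitely supported signed measure $\nu$ on $[0,a]$ such that $\int q\,d\nu=q'(0)$ for all polynomials $q$ of degree at most $K$, and
\[
\int e^{Kt/a}\,|\nu|(dt)\le 9K^2/a.
\]
\end{lemma}

\begin{proof}
Take the nodes $t_k=a\{1-\cos(k\pi/2K)\}/2$, $0\le k\le2K$, with Lagrange basis $l_k$. Let $\nu_0$ put mass $l_k'(0)$ at $t_k$. This rule returns the derivative at zero for degrees up to $2K$. The masses alternate in sign, so applying the rule to the Chebyshev polynomial $T_{2K}(1-2t/a)$ shows that $|\nu_0|$ has mass $8K^2/a$.

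Let $\nu$ be $(1-t/a)^K\nu_0$ plus a mass $K/a$ at zero. The product rule gives exactness, and $(1-t/a)^K\le e^{-Kt/a}$ gives the bound.
\end{proof}

Let $1\le\rho\le p^2$ and set
\[
K=\lceil3\log p\rceil,\qquad w=\lceil(K/g^2)^{1/3}\rceil\le p,\qquad a^2=\frac K{64w},\qquad \delta\le\frac{a^2}{90wK^2}.
\]
The last bound has order $g^{4/3}/\log^{5/3}p$.

\paragraph{Step 1: the priors.}
For $i\le s$ and $\eta\in\{-1,0,1\}$, define $\psi_{i\eta}\in\mathbb R^s$ by
\[
\psi_{i\eta}(i)=\eta,\qquad \psi_{i\eta}(j)=\operatorname{sgn}(i-j)\Big(1-\frac{|i-j|-1}{w}\Big)_+\quad(j\ne i).
\]
The entries are bounded by one, and $\|\psi_{i\eta}\|_2^2\le3w$. The decrement $\psi_{i\eta}(j)-\psi_{i\eta}(j+1)$ is at least $-1/w$. Both entry and decrement vanish when $|j-i|>w+1$. With $c_{\pm1}=1/2$ and $c_0=-1$, the parallelogram law gives an identity for directional derivatives:
\begin{equation}\label{eq:para}
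\sum_\eta c_\eta\,\partial^2_{\psi_{i\eta}}=\partial_i^2.
\end{equation}

Let $\nu_\eta^\pm$ be the positive and negative parts of $\delta c_\eta\nu$. Let $S^\pm_{i\eta}(u)$ be independent nondecreasing L\'evy processes with
\[
\log\E e^{zS^\pm_{i\eta}(u)}=u\int\frac{e^{zt}-1}{t}\,\nu^\pm_\eta(dt).
\]
Difference quotients at $t=0$ are read as derivatives, so each process is a drift plus a compound Poisson process. Under $\Pi^\pm$ put
\[
\theta_j=2a\Big(1+\frac{s-j}{w}\Big)+\sum_{i,\eta}S^\pm_{i\eta}(1)\,\psi_{i\eta}(j),\qquad j\le s.
\]

\paragraph{Step 2: the signals are ordered.}
Let $B_j=\sum_{|i-j|\le w+1}\sum_\eta S^\pm_{i\eta}(1)$. The sum involves at most $5w$ sites, so Lemma~\ref{lem:rule} gives
\[
\log\E e^{KB_j/a}\le10w\delta\cdot\frac Ka\cdot\frac{9K^2}{a}\le K.
\]
Hence $\max_jB_j\le2a$ with probability at least $1-pe^{-K}$. On this event the random part of $\theta$ has entries bounded by $2a$ and decrements at least $-2a/w$. So $\theta$ is nonnegative and nonincreasing, and
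\[
\theta_1^2\le(6ap/w)^2\le p^2K/w^3\le\rho.
\]

\paragraph{Step 3: the observations are indistinguishable.}
Let $\varphi_\tau$ be the $N(0,\tau I_s)$ density, with $\tau\ge1$. For $\psi=\psi_{i\eta}$, regard $f(t)=\varphi_\tau(\cdot-t\psi)$ as a function with values in $L^1$. The $k$th Hermite polynomial has second moment $k!$, so $\|f^{(k)}(t)\|_1\le\|\psi\|_2^k\sqrt{k!}$. Expand $f$ to degree $K+1$ and apply Lemma~\ref{lem:rule}:
\begin{equation}\label{eq:taylor}
\Big\|\int\frac{f(t)-f(0)}t\,\nu(dt)-\frac12\partial_\psi^2\varphi_\tau\Big\|_1
\le\frac{9K^2}{a^2}\,\frac{(a\|\psi\|_2)^{K+2}}{\sqrt{(K+2)!}}\le\frac{9K^2}{a^2}e^{-K}.
\end{equation}
The last step uses $a^2\|\psi\|_2^2\le3K/64\le e^{-3}K$ and $k!\ge(k/e)^k$.

Let $\pi_u^\pm$ be the law of $\sum_{i,\eta}S^\pm_{i\eta}(u)\psi_{i\eta}$. These convolution semigroups have generators
\[
\mathcal A^\pm\varphi=\sum_{i,\eta}\int\frac{\varphi(\cdot-t\psi_{i\eta})-\varphi}{t}\,\nu_\eta^\pm(dt).
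\]
Put $F_u=\pi_u^+*\pi_{1-u}^-*\varphi_{1+(1-u)\delta}$. Up to a common translation, $F_1$ and $F_0$ are the two densities of the first $s$ observations. Since convolutions commute,
\[
\partial_uF_u=\pi_u^+*\pi_{1-u}^-*\Big(\mathcal A^+-\mathcal A^--\frac\delta2\sum_i\partial_i^2\Big)\varphi_{1+(1-u)\delta}.
\]
By \eqref{eq:para} and \eqref{eq:taylor},
\[
\|F_1-F_0\|_1\le18p\delta K^2a^{-2}e^{-K}\le pe^{-K}\to0.
\]
This completes the lower bounds. \qed

\section{A multiscale filter}\label{app:filter}

We need a function of nested drops that is near one when every drop is typical for its window, and small when the innermost drop is large. Short windows are noisy, so the function must have low degree in the corresponding variables. We multiply rescaled sine products, as in Ingham \cite{Ingham}, and assign their linear factors to different windows. The first lemma shows that this assignment preserves decay. Write $\langle z\rangle=(1+z^2)^{1/2}$.

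\begin{lemma}[Sine product with ordered arguments]\label{lem:sine}
Let $0\le z_1\le z_2\le\cdots$ be bounded. For every $m\ge1$ with $z_m\ge m-1$,
\[
\prod_{n\ge1}|1-z_n^2/n^2|\le\langle z_m\rangle^{-1}.
\]
\end{lemma}

\begin{proof}
For $N\ge0$ let
\[
G_N(z)=\prod_{n>N}\Big(1-\frac{z^2}{n^2}\Big)=\frac{\sin\pi z}{\pi z\prod_{n\le N}(1-z^2/n^2)}=\frac{N!^2}{\Gamma(N+1+z)\Gamma(N+1-z)}.
\]
Define an envelope $H_N$ by $H_N=G_N$ on $[0,N+\frac12]$ and by $H_N(z)=\{\pi z\prod_{n\le N}(z^2/n^2-1)\}^{-1}$ beyond. It is positive, continuous and decreasing.

For $N\ge1$ we have $|1-z^2/N^2|H_N(z)\le H_{N-1}(z)$. Indeed, equality holds when $|z-N|\ge\frac12$, and otherwise the left side is $|G_{N-1}(z)|$. Therefore $P_N=H_N(z_{N+1})\prod_{n\le N}|1-z_n^2/n^2|$ satisfies
\begin{equation}\label{eq:rec}
P_N\le P_{N-1}\frac{H_N(z_{N+1})}{H_N(z_N)}\le P_{N-1}\le1,
\end{equation}
and $P_N$ decreases to the infinite product.

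Next, $\langle z\rangle H_N(z)$ is nonincreasing for $z\ge(N-1)_+$. This is clear beyond $N+\frac12$. Below that point, its logarithmic derivative with respect to $z^2$ is at most
\[
\frac1{2(1+z^2)}-\sum_{n>N}\frac1{n^2}\le\frac1{2(1+z^2)}-\frac1{N+1}\le0.
\]

We show by induction that $z_{N+1}\ge N$ implies $P_N\le\langle z_{N+1}\rangle^{-1}$. For $N=0$ this follows from the monotonicity just proved. If $N\ge1$ and $z_N\ge N-1$, it follows from that monotonicity, \eqref{eq:rec} and the induction hypothesis. If $z_N<N-1$, then
\[
\langle z_{N+1}\rangle P_N\le\langle N\rangle\frac{G_N(N)}{G_N(N-1)}=\frac{\langle N\rangle}{2N}\le1.
\]
Taking $N=m-1$ proves the lemma.
\end{proof}

\begin{lemma}[The filter]\label{lem:filter}
Let $K=2^J$ with $J\ge1$. There is an entire function $\omega$ on $\mathbb C^{J+1}$, real at real arguments, such that for all $x_0\ge\dots\ge x_J\ge0$ and all $z\in\mathbb C^{J+1}$:
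\begin{enumerate}
\item[(i)] $\omega(x)\ge\frac12$ if $\sum_j16^jx_j\le K^2/20000$;
\item[(ii)] $\omega(x)^2\le(1+x_J)^{-1}$;
\item[(iii)] $|\omega(z)|\le\exp\big(CK+CK^{-1}\sum_j16^{-j}|z_j|\big)$;
\item[(iv)] $|\omega(x+z)|\le\exp\big(4\pi\sum_j|z_j|^{1/2}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.}
For $0\le j\le J$ put
\[
k_j=K2^{-j},\qquad u_j=10^{-4}K^216^{-j},\qquad n_j=\lfloor8u_j/k_j\rfloor.
\]
Call $\{n^2b:n\ge1\}$ the comb with base $b$. Form a multiset of zeros from one comb with base $1$ and, for each $j$, $6n_j$ combs with base $u_j$. Summing over all combs,
\begin{equation}\label{eq:density}
\sum b^{-1/2}\le1+48\sum_j\sqrt{u_j}/k_j\le2.
\end{equation}
In particular every base is at least $1$, and at most $2y$ zeros lie in $[0,y^2]$.

A zero $t$ has level $0$ if $t\ge K^2$, and level $j\ge1$ if $k_j^2\le t<k_{j-1}^2$. Integration by parts shows that the zeros of level $j$ satisfy $\sum1/t\le4/k_j$. For $j\ge1$ there are at most $4k_j$ of them.

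Let $q_j(y)=\prod(1-y/t)$ over the zeros of level $j$. Let $r_j$ be the Taylor polynomial of $1/q_j$ of degree $n_j$; its coefficients are nonnegative. Define
\[
\omega(x)=\prod_{j=0}^Jq_j(x_j)\,r_j(x_j).
\]

\textbf{Step 2: the individual factors.}
For $0\le y<k_j^2$, take independent geometric variables with mass functions $(1-y/t)(y/t)^i$, $i\ge0$, one for each zero of level $j$. Then $q_j(y)r_j(y)$ is the probability that their sum is at most $n_j$. So $q_jr_j$ is nonnegative and nonincreasing on $[0,k_j^2]$. For $y\le u_j$ the sum has mean at most $8y/k_j$, and Markov's inequality gives $q_j(y)r_j(y)\ge1-y/u_j$. This proves (i).

For $y>0$, put $y'=yu_j/(y+u_j)$. Then $r_j(y)\le(y/y')^{n_j}/q_j(y')$, and
\[
-\log q_j(y')\le8y'/k_j\le(n_j+1)\log(1+y/u_j).
\]
Since $r_j=1$ when $n_j=0$, in all cases
\begin{equation}\label{eq:r}
r_j(y)\le(1+y/u_j)^{3n_j}.
\end{equation}

\textbf{Step 3: decay.}
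For $j=J-1,\dots,0$ in turn, replace $x_j$ by $x_{j+1}$ if $x_j\le k_j^2$. This preserves the ordering and $x_J$. By Step 2 it does not decrease $|\omega|$. We may thus assume that $x_j>x_{j+1}$ implies $x_j>k_j^2$.

Fix $j$. Every zero $t\ge x_j$ then has a level $l$ with $x_l\ge x_j$. Otherwise some $j'$ with $j\le j'<l$ would satisfy $x_j=x_{j'}>x_{j'+1}$, which gives the contradiction $x_j>k_{j'}^2\ge k_{l-1}^2>t$.

For a comb with base $b$, let $z_n^2=x_l/b$, where $l$ is the level of $n^2b$. This sequence is bounded and nondecreasing. For $m=\max(1,\lceil\sqrt{x_j/b}\,\rceil)$, the preceding paragraph gives $z_m\ge\sqrt{x_j/b}\ge m-1$. By Lemma~\ref{lem:sine}, the product of the factors from this comb has modulus at most $(1+x_j/b)^{-1/2}$, for any choice of $j$.

The $6n_j$ combs with base $u_j$ therefore cancel the bound \eqref{eq:r}. The comb with base $1$ gives (ii).

\textbf{Step 4: complex arguments.}
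We have $|q_0(z_0)|\le e^{4|z_0|/K}$. Since $3n_j\le k_j$, the product of the other factors in the variable $z_j$ has modulus at most $(1+|z_j|/u_j)^{5k_j}$. Apply $\log(1+y)\le\log B+y/B$ with $B=256^j$, and use $\sum_jjk_j\le2K$. This gives (iii).

For (iv), substitute $\sum_{l\ge j}\zeta_l^2$ for the $j$th argument of $\omega$. By (ii), the resulting entire function of $\zeta$ is bounded by one on $\mathbb R^{J+1}$. It has exponential type at most $2\pi$ in each variable, because $|q_0(y)|\le e^{2\pi\sqrt{|y|}}$ by \eqref{eq:density} and the other factors are polynomials.

An entire function of exponential type $\tau$ that is bounded by $B$ on the real line is bounded by $Be^{\tau|\operatorname{Im}\zeta|}$ everywhere \cite[Theorem 6.2.4]{Boas}. Applied to one variable at a time, this gives the bound $\exp(2\pi\sum_l|\operatorname{Im}\zeta_l|)$. At the point $x+z$ we have $|\operatorname{Im}\zeta_l|^2\le|z_l-z_{l+1}|$, with $z_{J+1}=0$. This proves (iv).
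\end{proof}

\section{Upper bounds in Theorems~\ref{thm:rate}--\ref{thm:iso}}\label{app:upper}

All the estimators are scale equivariant, so we take $\lambda=1$. Write $\mu_i=|\theta_i|$.

\subsection*{Proof of Proposition~\ref{prop:fil}}

Let $L=\log p$ and $N=\lfloor p/4\rfloor$. Split the data into three independent parts:
\[
V_i=Y_{4i-3},\qquad U_i=Y_{4i-2},\qquad P_i=\tfrac12(Y_{4i-1}-Y_{4i})^2,\qquad i\le N.
\]
Write $\bar V$ and $\bar U$ for the mean vectors of $V$ and $U$, and let $d_i=\theta_{4i-1}-\theta_{4i}$. Define the local drops of a vector $u$ by
\[
D_{i,\ell}(u)=\frac1\ell\sum_{r=0}^{\ell-1}(u_{i-r}-u_{i+1+r}).
\]
For nonincreasing $u$, the drop is nondecreasing in $\ell$, and its sum over $i$ is at most $\ell$ times the range of the entries involved. Interlacing gives
\begin{equation}\label{eq:inter}
d_i\le D_{i,\ell}(\bar U)\le2D_{i,2\ell}(\bar V).
\end{equation}

\paragraph{Step 1: pilot quantities.}
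Let $\widetilde\lambda$ be the median of the $(V_{2i-1}-V_{2i})^2$, divided by the median of $2\chi_1^2$. The average distribution function of these squares is within $Cg$ of that of $2\chi^2_1$. By Hoeffding's inequality and Gaussian tail bounds, with probability $1-O(p^{-20})$,
\[
|\widetilde\lambda-1|\le CL^{-10},\qquad \|V-\bar V\|_\infty\le C\sqrt L,\qquad |D_{i,\ell}(V-\bar V)|\le C\sqrt{L/\ell}\ \text{ for all }i,\ell.
\]
Condition on a value of $V$ in this event. Divide all observations and means by $\widetilde\lambda^{1/2}$, keeping the notation. The noise variance becomes $1+\tau$ with $|\tau|\le CL^{-10}$.

Let $K=2^J$ be the largest power of two not exceeding $\eta L$, where $\eta\in(0,1)$ will depend on $\epsilon$. With large universal constants $C_1$ and $C_2$, put
\begin{gather*}
\widehat g=\max\Big\{p^{-1/2},\frac{V_1-V_N}p\Big\},\quad w=\lceil(L/\widehat g^2)^{1/3}\rceil,\quad a=\widehat gw,\quad h=\frac{C_1a}{K^2},\quad w_j=\lceil w32^{-j}\rceil,\\
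\mathcal S=\{i:\ 2w\le i\le N-2w,\ D_{i,2w}(V)\le C_2a\}.
\end{gather*}
Then $\bar V_1-\bar V_N\le2p\widehat g$ and $\widehat g\le2(g+p^{-1/2})$. Also $L\le a^2w\le8L$ and $K^5\le w\le2(pL)^{1/3}$, so $w_j\le2w32^{-j}$ for $j\le J$.

Markov's inequality gives $|\mathcal S|\ge3N/4$ when $C_2$ is large. By \eqref{eq:inter}, every $i\in\mathcal S$ satisfies $d_i\le D_{i,w}(\bar U)\le Ca$.

\paragraph{Step 2: the estimator.}
Let $X_i(u)=(D_{i,w_j}(u)/h)_{j=0}^J$. With $Z\sim N(0,I_N)$, define the real numbers
\[
\Omega_i=\E_Z\,\omega^2\big(X_i(U+\sqrt{-1}\,Z)\big).
\]
Clip the ratio
\[
\sum_{i\in\mathcal S}\Omega_iP_i\Big/\sum_{i\in\mathcal S}\Omega_i
\]
to $[\frac12,2]$, using the value $1$ if it is undefined. The estimator $\lf$ is $\widetilde\lambda$ times the result.

\paragraph{Step 3: moments of the weights.}
Fix $i\in\mathcal S$ and let $x_i=X_i(\bar U)$. Its coordinates satisfy
\[
CK^2\ge x_{i0}\ge\dots\ge x_{iJ}\ge d_i/h.
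\]
The $j$th coordinate of $X_i(Z)$ has variance $\sigma_j^2=2/(h^2w_j)\le2K^332^j$.

For centered Gaussian variables $N_j$ with standard deviations $\sigma_j$, and for $\alpha_j\ge0$, convexity gives
\begin{equation}\label{eq:gauss}
\E\exp\Big(\sum_j\alpha_j|N_j|\Big)\le2\exp\Big\{\frac12\Big(\sum_j\alpha_j\sigma_j\Big)^2\Big\}.
\end{equation}
Since $\sum_j16^{-j}\sigma_j\le CK^{3/2}$, Lemma~\ref{lem:filter}(iii) and Jensen's inequality give
\begin{equation}\label{eq:cost}
\E\Omega_i^4\le e^{CK}.
\end{equation}

The function $F(\zeta)=\E\,\omega^2(x_i+\sqrt\zeta\,X_i(Z))$ is entire, because the expectation is even in $\sqrt\zeta$. If $Z'$ is an independent copy of $Z$, the vectors $\sqrt{1+\tau}\,Z'+\sqrt{-1}\,Z$ and $\sqrt\tau Z$ give the same expectation to every polynomial. By (iii), the Taylor series of $\omega^2$ can be integrated term by term. Hence $\E\Omega_i=F(\tau)$.

For $|\zeta|\le K^{-8}$ we have $|\zeta|\sigma_j^2\le2\cdot32^{j-J}$. Lemma~\ref{lem:filter}(iv), \eqref{eq:gauss} and the inequality $|N_j|^{1/2}\le\sigma_j^{1/2}(1+|N_j|/\sigma_j)$ show that $|F|\le C$ on this disc. The Schwarz lemma now gives
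\begin{equation}\label{eq:mean}
|\E\Omega_i-\omega^2(x_i)|\le CK^8|\tau|\le CK^{-2}.
\end{equation}

\paragraph{Step 4: the denominator.}
We have
\[
\sum_{i\in\mathcal S}\sum_j16^jx_{ij}\le\sum_j16^jw_j\cdot\frac{2p\widehat g}h\le\frac{8pK^2}{C_1}.
\]
For large $C_1$, the condition of Lemma~\ref{lem:filter}(i) thus fails for at most $N/4$ indices in $\mathcal S$. Together with \eqref{eq:mean}, this gives $\E\sum_{\mathcal S}\Omega_i\ge N/10$.

The $\Omega_i$ within each residue class modulo $2w$ are independent. By \eqref{eq:cost} and Minkowski's inequality, their centered sum has $L^4$ norm at most $C\sqrt{Nw}\,e^{CK}$. Therefore
\[
\PP\Big(\sum_{\mathcal S}\Omega_i<N/20\Big)\le C(w/N)^2e^{CK}\le Ce^{CK}/p.
\]

\paragraph{Step 5: the numerator.}
Write
\[
\sum_{\mathcal S}\Omega_i(P_i-1-\tau)=\sum_{\mathcal S}\Omega_i(P_i-\E P_i)+\frac12\sum_{\mathcal S}(\Omega_i-\E\Omega_i)d_i^2+\frac12\sum_{\mathcal S}d_i^2\,\E\Omega_i.
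\]
The first sum has uncorrelated centered terms, so its second moment is at most $CNe^{CK}$. The second sum has second moment at most $CNwa^4e^{CK}$, and $wa^4\le64L^2/w\le1$.

For the third sum, Lemma~\ref{lem:filter}(ii) and \eqref{eq:mean} give
\[
d_i|\E\Omega_i|\le h+CaK^{-2}\le Ch.
\]
Its absolute value is thus at most $Ch\sum_{\mathcal S}d_i\le Cp\widehat gh$.

\paragraph{Step 6: combining the bounds.}
The conditional root mean squared error is at most
\[
C(p^{-1/2}e^{CK}+\widehat gh)\le Cp^{-1/2+C\eta}+C\eta^{-2}\widehat g^{4/3}L^{-5/3}.
\]
Choose $\eta$ so that $C\eta\le\epsilon$. Outside the event of Step 1, we have $\lf\le2\widetilde\lambda$ and $\E\widetilde\lambda^4\le Cp^8$. By Cauchy--Schwarz, this part contributes $O(p^{-6})$ to the mean squared error. \qed

\medskip
Applying the proposition with $\epsilon/2$ gives the upper bound in the first part of Theorem~\ref{thm:iso}. Letting $\epsilon$ be arbitrarily small gives the second part.

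\subsection*{Proof of Proposition~\ref{prop:mom}}

\paragraph{Step 1: the weights.}
Let $m_j=1+\mu_{3j-2}^2$. The variables $Y_{3j-2}^2/m_j$ have mean one and are uniformly sub-exponential. By Bernstein's inequality, outside an event of probability $Cpe^{-c\sqrt p}$,
\[
m_j/2\le W_j^{-1}\le2m_{j-\ell+1}\quad\text{for all }j.
\]
Condition on such weights. The product over $j$ of the ratios $m_{j-\ell+1}/m_{j+1}$ is at most $(1+\rho)^\ell$, so only $o(p)$ of them exceed $2$. Hence $\E M\ge1/5$. Another use of Bernstein's inequality gives $\PP(M<1/6)\le e^{-cp}$.

\paragraph{Step 2: the estimating equation.}
Put $G=M-A$ and $T=Q-2M+A$. Then $\E G\ge0$ and $\operatorname{Var}G\le C/p$. Since $\operatorname{Var}Y_i^2=4\mu_i^2+2$, the mean $\beta=\E T$ is the average of
\[
W_j(\mu_{3j-1}^2-\mu_{3j}^2)^2/4\ \le\ 2(\mu_{3j-1}-\mu_{3j})^2.
\]
So $\beta\le C\rho/p$. The centered $Y_i^2$ have $L^4$ norm at most $C(1+\mu_i^2)^{1/2}$, which gives $\operatorname{Var}T\le C(1+\beta)/p$. Thus $\E T^2\le C(1/p+\rho^2/p^2)$.

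\paragraph{Step 3: the root.}
We have $\lm-1=\{G-\sqrt{(G^2-AT)_+}\}/A$. Suppose that $A+G=M\ge1/6$. If $G\ge1/12$, the error is at most $|T|/G$ in absolute value. Otherwise $A\ge1/12$, and it is at most $2G_-/A+\sqrt{|T|/A}$. In either case
\[
(\lm-1)^2\le C(T^2+|T|+G_-^2),
\]
and taking expectations gives the stated bound. The exceptional events are negligible because $0\le\lm\le\max_iY_i^2$. \qed

\subsection*{Combining the two estimators}

\begin{lemma}[A scale from order violations]\label{lem:scale}
For $k$ observations with $\mu_1\ge\dots\ge\mu_k$, let
\[
v=\max_{i<k}\,(|Y_{i+1}|-|Y_i|)_+^2\big/(4\log k).
\]
\begin{enumerate}
\item[(a)] $\PP(v>x)\le4k^{1-x}$ for $x>0$. In particular $\E v^4\le C$.
\item[(b)] If $\mu_1\le k\sqrt{\log k}/100$ and $k$ is large, then $\PP(v<1/9)\le\exp(-k^{1/4})$.
\item[(c)] If $\mu_1=o(k\sqrt{\log k})$ and $\mu_{\lfloor k/2\rfloor}\ge k^{1/10}$, then $\E(v-1)^2\to0$.
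\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\theta_i\ge0$. Part (a) follows from $|Y_{i+1}|-|Y_i|\le|\xi_i|+|\xi_{i+1}|$ and a union bound.

For (b), at least $k/4$ disjoint adjacent pairs have gap at most $5\mu_1/k$. For each pair, the event $\{|\xi_i|\le1,\ \xi_{i+1}\ge\sqrt{\log k}\}$ has probability $k^{-1/2+o(1)}$ and forces $v\ge1/9$. These events are independent.

For (c), the first half of the observations are all positive with probability tending to one. They contain at least $k/5$ disjoint adjacent pairs with gap at most $25\mu_1/k=o(\sqrt{\log k})$. The largest $\xi_{i+1}-\xi_i$ over these pairs is $(2+o_P(1))\sqrt{\log k}$. Part (a) supplies the matching upper bound and uniform integrability.
\end{proof}

\begin{proof}[Upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:cons}]
When $s<p$, the average of the last $p-s$ squares has mean squared error $2/(p-s)$. Since also $\mathcal E\le1$, we get $\mathcal E\le2(p-s+1)^{-1/2}$.

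For the other bound, compute $v$ from all the data and let $p_1=\lfloor p/2\rfloor$. If $Y_{p_1}^2>p^{1/4}v$, apply $\lf$ with $\epsilon=1/4$ to $(|Y_i|)_{i\le p_1}$. Otherwise apply $\lm$ to $(Y_i)_{i>p_1}$. Cap the result at $9v$. This estimator depends only on the $|Y_i|$, so we may take $\theta_i\ge0$.

The event $\{1/9\le v\le20,\ \max_i|\xi_i|\le p^{1/20}\}$ fails with probability $O(p^{-19})$. Its complement is negligible by the cap and Lemma~\ref{lem:scale}(a). On the event, the cap cannot increase the error. The first branch is taken only if $\mu_{p_1}>p^{1/10}$, in which case $|Y_i|=Y_i$ for $i\le p_1$. The second is taken only if $\mu_{p_1}^2\le\sqrt p$. Adding the bounds of Propositions~\ref{prop:mom} and~\ref{prop:fil} for the branches that can occur proves Theorem~\ref{thm:rate}.

When $\rho=o(p^2\log p)$, use $v$ itself in the first branch and apply Lemma~\ref{lem:scale}(c). Together with the tail average, this proves sufficiency in Theorem~\ref{thm:cons}.
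\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}

The estimator is scale equivariant, so we take $\lambda=1$ in Steps 1 and 2.

\paragraph{Step 1: an oracle inequality for any working variance.}
We adapt the risk-estimation argument of \cite{BD,MFS}. For nondecreasing $\kappa\in[0,1]^p$, let $\mathcal C_t(\kappa)=\sum_i(\kappa_i^2Y_i^2-2t\kappa_i)$. The rule $((1-\kappa_i)Y_i)_i$ has loss
\begin{equation}\label{eq:loss}
\|\xi\|_2^2+\mathcal C_1(\kappa)-2\sum_i\kappa_i(\xi_i^2-1)-2\sum_i\kappa_i\theta_i\xi_i.
\end{equation}

The isotonic fit satisfies $\sum_if_iY_i^2\ge\sum_if_i\widehat m_i$ for nondecreasing $f$, with equality when $f_i$ is a function of $\widehat m_i$. Hence $\kappa_i(t)=\min(1,t/\widehat m_i)$ minimizes $\mathcal C_t$. Put $H=\sum_i\min(1,1/\widehat m_i)$ and $\kappa_i^*=(1+\theta_i^2)^{-1}$. Then
\[
\mathcal C_1(\kappa(t))\le\mathcal C_1(\kappa(1))+2(t-1)\sum_i\{\kappa_i(t)-\kappa_i(1)\}\le\mathcal C_1(\kappa^*)+2(t-1)^2H.
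\]
Moreover $\E\{\|\xi\|_2^2+\mathcal C_1(\kappa^*)\}=r(\theta,1)$.

Every admissible $\kappa$ is a convex combination of the indicators of $\{i\ge k\}$, $1\le k\le p+1$. By Doob's inequality, the supremum over $\kappa$ of the third term of \eqref{eq:loss} has mean at most $C\sqrt p$. For the fourth term, with $\eta=p^{-1/2}$,
\[
-\sum_i\kappa_i\theta_i\xi_i\le\eta\sum_i\kappa_i\theta_i^2+\max_k\sum_{i\ge k}(-\theta_i\xi_i-\eta\theta_i^2).
\]
By the exponential martingale inequality, the maximum exceeds $x$ with probability at most $e^{-2\eta x}$. Its mean is thus at most $1/(2\eta)$. Also
\[
\sum_i\kappa_i(t)\theta_i^2\le2\sum_i\kappa_i(t)Y_i^2+2\|\xi\|_2^2\le2pt+2\|\xi\|_2^2.
\]
So every statistic $\widehat t\ge0$ satisfies
\begin{equation}\label{eq:oracle}
\E\|\widehat\theta(\widehat t\,)-\theta\|_2^2\le r(\theta,1)+C\sqrt p\,(1+\E\widehat t\,)+2\E\{(\widehat t-1)^2H\}.
\end{equation}

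\paragraph{Step 2: the working variance.}
Let $q=\lceil\sqrt p\rceil$. Compute $v$ of Lemma~\ref{lem:scale} from the odd indices $i\ge p-q+2$. Let $i_0$ be the last odd index with $Y_i^2>v\sqrt p$, or $0$ if there is none, and put $k=p-i_0$.

If $k<q$, set $\widehat t=0$. Otherwise set $\widehat t=\min(9v,\lm)$, where $\lm$ is computed from the even indices $i\ge i_0+2$. Clearly $\E\widehat t\le C$.

Since $(\widehat t-1)^2H\le p(1+9v)^2$, events of probability $O(p^{-9})$ are negligible. We may therefore restrict to $v\le20$ and $\max_i|\xi_i|\le p^{1/8}$. The min--max formula for isotonic regression gives $\widehat m_i\ge\min_{l\le i}Y_l^2$.

If $\mu_{p-q+2}>p^{1/3}$, then $k<q$ and $H\le C\sqrt p$. So the last term of \eqref{eq:oracle} is $O(\sqrt p)$.

If $\mu_{p-q+2}\le p^{1/3}$, Lemma~\ref{lem:scale}(b) lets us also assume $v\ge1/9$. Then $Y_i^2\ge c\sqrt p$ for all $i\le i_0$, so $H\le k+C\sqrt p$. This suffices when $k<q$. When $k\ge q$, the restrictions on the odd observations alone imply $\mu_i^2\le C\sqrt p$ for $i\ge i_0+2$. Conditionally on the odd observations, Proposition~\ref{prop:mom} gives
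\[
(k+C\sqrt p)\,\E(\widehat t-1)^2\le Ck\,(k^{-1/2}+\sqrt p/k)\le C\sqrt p.
\]
Substituting in \eqref{eq:oracle} proves the upper bound.

\paragraph{Step 3: the lower bound.}
Use the random-sign pair of Appendix~\ref{app:lower} with $s=p$ and $\delta=cp^{-1/4}$. The marginal laws $\PP^+$ and $\PP^-$ are within total variation $1/4$. Suppose that an estimator $T$ has regret at most $p\delta^2/40$ at all the parameters involved. Then $\E^-\|T\|_2^2\le p\delta^2/40$.

Under $\Pi^+$ the posterior mean is $T_i^*=\sqrt\delta\tanh(\sqrt\delta Y_i)$. Its Bayes risk is at least $p(\delta-\delta^2-\delta^3)$, whereas $r(\theta,1)\le p(\delta-\delta^2+\delta^3)$. Hence
\[
\E^+\|T-T^*\|_2^2\le p\delta^2/40+2p\delta^3.
\]
By Markov's inequality, both $\|T\|_2^2$ and $\|T-T^*\|_2^2$ are at most $p\delta^2/9$ with $\PP^+$-probability at least $1-\frac14-\frac{18}{40}-o(1)$. On that event $\|T^*\|_2^2\le4p\delta^2/9$. But $\|T^*\|_2^2/(p\delta^2)\to1$ in $\PP^+$-probability by Chebyshev's inequality. This contradiction shows that the regret exceeds $p\delta^2/40\asymp\sqrt p$ at one of the parameters. \qed

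\end{document}
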